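# Tight Adaptation Bounds for Subset Selection with Dynamic Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations per change are needed to maintain a good solution for a fixed monotone submodular function under partition matroid constraints with dynamic thresholds. Suppose that the thresholds sum to at most $d$, each part is at most $b$ times its threshold, and each change moves the thresholds by at most $\Delta$ in total. We give an explicit sequence $\alpha_1=1-1/e,\ \alpha_2\approx0.560,\ \alpha_3\approx0.539,\dots$ decreasing to $1/2$. For every fixed ratio strictly between $\alpha_{L+1}$ and $\alpha_L$, a worst-case budget of $b\Delta(d/\Delta)^{1/L}$ evaluations per change is necessary and sufficient, up to polylogarithmic factors. Ratios are in expectation, for change sequences fixed in advance. The lower bound assumes that $b$ exceeds a constant and that $d\ge\Delta\log^3(bd)$. It holds for all algorithms, even after polynomially many preparatory evaluations. In particular, any fixed ratio above $\alpha_2$ is essentially as expensive as restarting, while the greedy ratio $1/2$ can be maintained with $b\Delta\cdot\mathrm{polylog}(bd)$ evaluations per change.

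## 1 Introduction

Selecting a subset with diminishing returns under several quotas is a basic task in coverage, placement and allocation. For a monotone submodular objective under such partition matroid constraints, the static problem is well understood. GREEDY achieves ratio $1/2$ (Fisher, Nemhauser, and Wolsey 1978), and the best ratio with polynomially many evaluations is $1-1/e$ (Calinescu et al. 2011; Nemhauser and Wolsey 1978).

When the quotas change over time, one hopes to reuse earlier work. Pareto optimization does so by storing a population of trade-off solutions, and Roostapour et al. (2019) prove that the POMC algorithm adapts efficiently to a single changing constraint. Do and Neumann (2021) extend this analysis to $k$ changing thresholds. Their guarantee is $1-(1-1/d)^{\bar d}$, where $d$ is the sum and $\bar d$ the minimum of the thresholds, so it is at most $1/k$. Yet in their max cut experiments, with a fixed number of evaluations between changes, POMC is competitive with a restarted GREEDY. This leaves open what quality can be guaranteed with a given number of evaluations between changes, and when adapting is cheaper than restarting.

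Most other work on dynamic submodular maximization concerns insertions and deletions of elements. For matroids, Banihashem et al. (2026) obtain ratio $1/4-\epsilon$ with polylogarithmic amortized update time. For a cardinality constraint, Chen and Peng (2022) show that beating $1/2$ takes polynomially many queries per update. Their bound does not apply here, since our algorithms may study the whole objective before any change occurs. A further line of work limits how much the solution may change (Dütting et al. 2025). In that setting, Fu, Zhang, and Tao (2026) establish the sharp ratio $2-\sqrt2$ for insertions under a cardinality constraint with polynomially many queries.

In this paper, we answer the question for monotone submodular objectives, change sequences fixed in advance, and a hard budget of evaluations per change. With $b,d,\Delta$ as in the abstract, the answer is as follows.

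| Fixed expected ratio | Budget per change, up to polylogarithmic factors |
|---|---|
| between $\alpha_2\approx0.5600$ and $\alpha_1\approx0.6321$ | $bd$, the cost of a restart |
| between $\alpha_3\approx0.5395$ and $\alpha_2$ | $b\sqrt{\Delta d}$ |
| between $\alpha_{L+1}$ and $\alpha_L=\frac12+\frac{1+o(1)}{8L}$ | $b\Delta(d/\Delta)^{1/L}$ |

The upper bounds hold for all parameter values. They are attained by a layered algorithm, which is not evolutionary and may evaluate infeasible sets. The lower bounds require $b$ to exceed a constant and $d\ge\Delta\log^3(bd)$. They allow unlimited memory and polynomially many initial evaluations, so they cover POMC and every other population-based method.

Section 2 defines the problem and the algorithm. Section 3 analyzes its runtime and approximation ratio, Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2 Problem Formulation and Algorithm

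We write $f(A\mid X)=f(A\cup X)-f(X)$. A function $f:2^V\to\mathbb R^+$ is monotone submodular if the marginal gains $f(v\mid X)$ are non-negative and non-increasing in $X$. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ also holds for $f$.

**Definition 1.** Let $b\ge2$ and $d\ge\Delta\ge1$ be integers. A *$(b,d,\Delta)$-instance* consists of a monotone submodular $f$, a partition $B_1,\dots,B_k$ of $V$, and positive integer thresholds $d_i(t)$ for times $t=0,1,\dots$, such that
$$\sum_i d_i(t)\le d,\qquad d_i(t)\le|B_i|\le b\,d_i(t),\qquad \sum_i|d_i(t+1)-d_i(t)|\le\Delta .$$
A set $X$ is feasible at time $t$ if $|X\cap B_i|\le d_i(t)$ for all $i$. A best feasible set is denoted by $OPT_t$.

Every threshold sequence considered by Do and Neumann (2021) has such parameters. We put $n=bd$, so that $|V|\le n$. The notation $\tilde\Theta$ hides powers of $\log n$.

**Definition 2.** An algorithm knows $b,d,\Delta$ and the partition, and may evaluate $f$ on any subset of $V$. At each time $t$ it receives the current thresholds and returns a feasible set $X_t$. Its evaluations at time $0$ are called *initial*. It has *budget* $\tau$ if it makes at most $\tau$ evaluations at each time $t\ge1$. It has *ratio* $\alpha$ if $\mathbb E f(X_t)\ge\alpha f(OPT_t)$ for every instance and every $t$.

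**Definition 3.** Let $\alpha_1=1-1/e$. For $\ell\ge2$, define $T=T_\ell>\sqrt2$ and then $\alpha_\ell$ by
$$\alpha_{\ell-1}=\frac{T^2+T-1}{(2T+3)(T-1)},\qquad \alpha_\ell=\frac{T+2}{2T+3}.\tag{1}$$
For convenience, we set $\alpha_0=0$ and $T_1=0$.

**Lemma 1.** *The sequence $(\alpha_L)_{L\ge1}$ is well defined and decreasing. Moreover, $\alpha_L\ge\frac12+\frac1{10L}$ and $\alpha_L=\frac12+\frac{1+o(1)}{8L}$.*

*Proof.* With $y_\ell=1/(\alpha_\ell-\frac12)$, the equations (1) read $y_{\ell-1}=4T-2-\frac4{T+1}$ and $y_\ell=4T+6$. The first expression is increasing and unbounded in $T$ and equals $2$ at $T=\sqrt2$. Since $2<y_1<10$, every $T_\ell$ exists and is unique. The difference $y_\ell-y_{\ell-1}=8+\frac4{T_\ell+1}$ lies in $(8,10)$ and tends to $8$. ∎

Substituting $1$ for $\alpha_{\ell-1}$ in (1) would give $T=\sqrt2$ and the constant $2-\sqrt2$ of Fu, Zhang, and Tao (2026). Their work is the closest precedent for a single step of our recursion. Ratios that deteriorate with the number of stages also occur in online allocation (Kapralov, Post, and Vondrák 2013; Feng and Niazadeh 2022).

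We will use the following consequence of submodularity several times.

**(F)** Order a set $S$ and credit each member with its marginal gain over its predecessors. The value of a subset of $S$ is at least the sum of its credits. Hence a random subset that contains each member with probability at least $1-p$ has expected value at least $(1-p)f(S)$.

### LAYERS algorithm

The algorithm has parameters $L\ge1$ and $\epsilon\in(0,1/2)$. Let
$$K=\lceil\log_2n\rceil,\qquad 1/\delta=\lceil(L(K+18)+2)/\epsilon\rceil .$$

We represent the threshold of $B_i$ by $d_i(t)$ *live slots*. An increase creates new slots, and a decrease permanently kills the newest slots of the part. When a slot of $B_i$ is created, it receives a *menu* consisting of $b/\delta^2$ independent uniform samples from $B_i$.

A *pair* is a slot together with an element of its menu. An *assignment* is a set of pairs that uses each slot at most once. We evaluate a set of pairs by applying $f$ to its elements, which is again a monotone submodular function. An assignment to live slots gives a feasible set. We write $S-W$ for the assignment $S$ without the pairs whose slots lie in $W$.

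Algorithm 1 fills most slots of a set $U$ and *defers* the others. Its output should tolerate the death of $r$ slots and combine well with later choices. Its objective $\varphi$ is monotone submodular with $\varphi(\emptyset)=0$. For a slot $a$, let $\mu_a(Z)$ be the largest gain $\varphi(v\mid Z)$ of a pair $v$ of $a$.

For a non-negative vector $y$ indexed by pairs, let $R(y)$ contain each $v$ independently with probability $1-e^{-y_v}$. We also need probability densities $\omega_\ell$. Let $\omega_1(s)=e^s/(e-1)$ on $[0,1]$. For $\ell\ge2$ and $T=T_\ell$, let
$$\omega_\ell(s)=\frac1{T^2+T-2}\cdot\begin{cases}T^2-1,&0\le s\le1,\\ 1,&1<s\le T.\end{cases}$$

---

**Algorithm 1: FILL$(\varphi,U,r,\ell)$**

Whenever fewer slots are available than are to be deferred, all of them are deferred.

1. Set $Z=J=\emptyset$. Defer the $r$ slots of $U$ with the largest $\mu_a(\emptyset)$ and call the others *open*. If none is open, return $\emptyset$. Let $M$ be the largest $\mu_a(\emptyset)$ of an open slot.
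2. For $i=1,\dots,K$, set $\theta_i=M/2^i$ and $t_i=0$. Call an open slot *eligible* if currently $\mu_a(Z)>\theta_i$.
   - (a) While more than $(r+t_i+1)/\delta$ slots are eligible, pick one uniformly at random, add its best pair to $Z$, close it, and increment $t_i$.
   - (b) Close all eligible slots. Defer $r/\delta$ of them and put the rest into $J$.
3. Put all open slots into $J$ and let $\Sigma=\sum_{a\in J}\mu_a(Z)$. Remove from $J$, and defer, the $r/\delta^2$ slots with the largest $\mu_a(Z)$.
4. For each $a\in J$, run the exponential weights rule on the pairs of $a$ for $N=K/\delta^4$ iterations. Let $x^j$ be the vector of all these distributions in iteration $j$. In that iteration, draw $s\sim\omega_\ell$ and one set $R=R(sx^j)$, and give each pair $v$ the reward $\varphi(v\mid Z\cup R)$.
5. Choose $j\le N$ uniformly. Form $X$ by drawing one pair for each $a\in J$ independently according to $x^j$. Return $Z\cup X$.

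---

Step 2 builds on the random threshold sampling used in dynamic algorithms (Lattanzi et al. 2020; Banihashem et al. 2023). Averaging gradients over scales, as in Step 4, is the idea of non-oblivious search (Filmus and Ward 2014; Zhang et al. 2022), which Fu, Zhang, and Tao (2026) also use.

LAYERS runs FILL on $L$ time scales, with the usual device of rebuilding in the background. Let $\kappa=\max\{2,\lceil(d/\Delta)^{1/L}\rceil\}$ and $\pi_\ell=\kappa^{\ell-1}$. The *epochs* of level $\ell$ are the intervals $[t_0,t_0+\pi_\ell)$, where $t_0\ge0$ is a multiple of $\pi_\ell$. The *ancestors* of an epoch are the epochs of higher levels that contain it.

---

**Algorithm 2: LAYERS**

1. Each epoch $[t_0,t_0+\pi_\ell)$ of each level $\ell\le L$ has one job.
   - For $\ell\ge2$, the job has *snapshot time* $t_0-2\pi_\ell$ and $r_\ell=3\Delta\pi_\ell$. Its evaluations are spread over the $\pi_\ell$ times following the snapshot.
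   - For $\ell=1$, the job has snapshot time $t_0$ and $r_1=0$. It runs at time $t_0$.
2. Let $S_{>\ell}$ be the union of the outputs of the ancestors' jobs. Let $U$ be the set of slots that are live at the snapshot time and not used by $S_{>\ell}$. The job outputs $S_\ell=\mathrm{FILL}(f(\cdot\mid S_{>\ell}),U,r_\ell,\ell)$.
3. At time $t$, take the outputs $S_L,\dots,S_1$ of the epochs containing $t$. Return the elements that they assign to live slots.

Negative times have the slots of time $0$, and their work is part of the initial evaluations.

---

Since $\pi_{\ell+1}\ge2\pi_\ell$, the jobs of all ancestors finish before a job starts.

## 3 Runtime Analysis

We first show that restricting the slots to their menus costs little.

**Lemma 2.** *For every $t$, there is an assignment $O$ to the slots live at time $t$, determined by their menus, with $\mathbb Ef(O)\ge(1-2\delta)f(OPT_t)$.*

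*Proof.* By monotonicity, we may assume that $OPT_t$ has exactly $d_i=d_i(t)$ elements in $B_i$. Process the slots of $B_i$ in order. Each takes its first sample that is an element of $OPT_t$ not yet taken, and fails if there is none.

While at least $\delta d_i$ elements are untaken, a slot fails with probability at most $(1-\delta/b)^{b/\delta^2}\le\delta$. The final number of untaken elements is either below $\delta d_i$ or equal to the number of failures of this kind. Its expectation is thus at most $2\delta d_i$. By symmetry, each element is taken with probability at least $1-2\delta$, and (F) applies. ∎

The next lemma is the source of the recursion (1). Think of $A$ as the best use of the slots that are filled later. The lower levels will recover an $\alpha_{\ell-1}$ fraction of its marginal gain.

**Lemma 3.** *Let $\psi\ge0$ be monotone submodular on pairs, and let $F(y)=\mathbb E\psi(R(y))$. Let $x$ give a distribution on the pairs of each slot in $J$, and let $X$ be drawn from $x$ as in Step 5. Let $O$ be an assignment to slots in $J$, and let $A$ be any set of pairs, with $A=\emptyset$ if $\ell=1$. Then*
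$$\mathbb E\big[(1-\alpha_{\ell-1})\psi(X)+\alpha_{\ell-1}\psi(X\cup A)\big]\ge\alpha_\ell\big(\psi(O\cup A)-\mathrm{gap}(x)\big),$$
*where $\mathrm{gap}(x)=\int\omega_\ell(s)\langle\nabla F(sx),\mathbf 1_O-x\rangle\,ds$.*

*Proof.* We have $\partial_vF(y)=\mathbb E\psi(v\mid R(y))$, which is non-increasing in $y$. The same holds for $\psi(\cdot\cup A)$. Hence $g(s)=F(sx)$ and $h(s)=\mathbb E\psi(R(sx)\cup A)$ are concave, and $0\le g\le h$.

Submodularity gives $\psi(O\cup A)\le h(s)+\langle\nabla F(sx),\mathbf 1_O\rangle$ for all $s$. As $g'(s)=\langle\nabla F(sx),x\rangle$, we obtain
$$\psi(O\cup A)-\mathrm{gap}(x)\le\int\omega_\ell\,(h+g').\tag{2}$$
For $\ell=1$ we have $h=g$, and the right side equals $(e\,g(1)-g(0))/(e-1)\le g(1)/\alpha_1$.

For $\ell\ge2$, put $T=T_\ell$ and $\Omega=T^2+T-2$. Then
$$\Omega\int\omega_\ell\,g'=(T^2-1)(g(1)-g(0))+g(T)-g(1)\le(T^2-2)g(1)+h(T).$$
The measure consisting of the density $\Omega\omega_\ell$ and a unit mass at $T$ has total mass $\Omega+1$. Its mean is $1$, because
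$$-\tfrac12(T^2-1)+\tfrac12(T-1)^2+(T-1)=0 .$$
Jensen's inequality gives $\Omega\int\omega_\ell h+h(T)\le(\Omega+1)h(1)$. By (1), the right side of (2) is therefore at most
$$\frac{(T^2-2)g(1)+(T^2+T-1)h(1)}{(T+2)(T-1)}=\frac{(1-\alpha_{\ell-1})g(1)+\alpha_{\ell-1}h(1)}{\alpha_\ell}.$$

It remains to compare $X$ with $R(x)$. Let $X_a$ and $R_a$ be their restrictions to slot $a$. For every fixed set $Y$,
$$\mathbb E\psi(R_a\mid Y)\le\sum_{v\text{ of }a}x_v\,\psi(v\mid Y)=\mathbb E\psi(X_a\mid Y).$$
Replacing $R_a$ by $X_a$ one slot at a time yields $g(1)\le\mathbb E\psi(X)$ and $h(1)\le\mathbb E\psi(X\cup A)$. ∎

Steps 1–3 make the total remaining marginal gain $\Sigma$ small. This lets Step 4 converge quickly and also protects its result against dying slots.

**Lemma 4.** *Let $|U|\le n$. FILL$(\varphi,U,r,\ell)$ makes $O(|U|b\delta^{-7})$ evaluations and defers at most $3r/\delta^2$ slots. Its output $S$ uses all other slots of $U$.*

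*Fix $W\subseteq U$ with $|W|\le r$, and fix an assignment $O$, whose slots need not lie in $U$. If $\ell=1$, assume that $r=0$ and that they do lie in $U$. Let $\Gamma$ be an upper bound on $\varphi(O)$ and on the value of every assignment to $U\setminus W$. Let $O^+$ consist of the pairs of $O$ whose slots are not used by $S$. Then*
$$\mathbb E[\varphi(S)-\varphi(S-W)]\le11\delta\Gamma,\tag{3}$$
$$\mathbb E\big[(1-\alpha_{\ell-1})\varphi(S)+\alpha_{\ell-1}\varphi(S\cup O^+)\big]\ge\alpha_\ell\varphi(O)-(K+7)\delta\Gamma.\tag{4}$$

*Proof.* If Step 1 returns $\emptyset$, all claims are immediate, so assume that it does not.

*Cost.* At most $r+Kr/\delta+r/\delta^2\le3r/\delta^2$ slots are deferred. To implement Step 2(a), scan all open slots in random order and tentatively pick each slot that is eligible when reached. An ineligible slot stays ineligible during the round, so each pick is uniform among the eligible slots.

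Along this sequence, the number of eligible slots decreases while $(r+t_i+1)/\delta$ increases. We can thus find the stopping point by binary search and discard the later picks. A round takes $O(K)$ passes over the at most $|U|b/\delta^2$ pairs. Step 4 takes $N\le\delta^{-5}$ passes, which dominates the cost.

*The set $Z$.* In round $i$, every open slot has $\mu_a(Z)\le2\theta_i$, so each pick gains between $\theta_i$ and $2\theta_i$. Given the past, a pick lies in $W$ with probability at most $\delta$. The total gain $G_W$ of the picks in $W$ therefore satisfies $\mathbb EG_W\le2\delta\,\mathbb E\varphi(Z)$. By (F), we have $\varphi(Z)\le\varphi(Z-W)+G_W\le\Gamma+G_W$. Since $\delta\le1/4$, it follows that
$$\mathbb E\varphi(Z)\le2\Gamma,\qquad\mathbb EG_W\le4\delta\Gamma .$$

From now on, $t_i$ denotes the final value of the counter. More than $t_i/\delta$ slots are eligible at the last pick of round $i$, and hence at all its picks. So for any fixed slot, the conditional probabilities of being picked in this round sum to at most $\delta$. Thus $Z$ uses any fixed slot with probability at most $K\delta$.

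*The sum $\Sigma$.* Round $i$ puts at most $(t_i+1)/\delta$ slots into $J$. The slots that are open after round $K$ have $\mu_a(Z)\le M/n$. Consequently,
$$\Sigma\le\sum_i\frac{2\theta_i(t_i+1)}\delta+M\le\frac{2\varphi(Z)+3M}{\delta}.$$
At least $r+1$ slots have $\mu_a(\emptyset)\ge M$, and one of them lies outside $W$. Hence $M\le\Gamma$ and $\mathbb E\Sigma\le7\Gamma/\delta$.

*Proof of (3).* After Step 3, any set of at most $r$ slots of $J$ has $\sum\mu_a(Z)\le\delta^2\Sigma$. By (F), $\varphi(S)-\varphi(S-W)\le G_W+\delta^2\Sigma$. Taking expectations gives (3).

*Proof of (4).* Condition on Steps 1–3, which determine $O^+$. Let $O_J$ be the part of $O$ on $J$. We apply Lemma 3 to $\psi=\varphi(Z\cup\cdot)$, the assignment $O_J$, and $A=O^+$.

For any $N$ reward vectors in $[0,\mu]^m$, the exponential weights rule, suitably tuned, earns at least the total reward of the best fixed action minus $\mu\sqrt{(N/2)\ln m}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Slot $a$ has at most $n$ pairs, with rewards in $[0,\mu_a(Z)]$. Given the past, the expected reward vector in iteration $j$ is $\int\omega_\ell(s)\nabla F(sx^j)\,ds$. Summing the regret bounds over the slots gives
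$$\mathbb E\,\frac1N\sum_{j}\mathrm{gap}(x^j)\le\Sigma\sqrt{\frac{\ln n}{2N}}\le\delta^2\Sigma .$$

Now remove the conditioning. The set $O_J\cup O^+$ contains every pair of $O$ whose slot is not used by $Z$. By (F), $\mathbb E\psi(O_J\cup O^+)\ge(1-K\delta)\varphi(O)$. Together with $\mathbb E\Sigma\le7\Gamma/\delta$, Lemma 3 gives (4). ∎

We can now combine the levels.

**Theorem 1.** *On $(b,d,\Delta)$-instances, LAYERS has ratio $\alpha_L-\epsilon$ and budget $O\big(\Lambda\,b\Delta(d/\Delta)^{1/L}\big)$, where $\Lambda=L\,(L\epsilon^{-1}\log n)^9$. It makes $O(\Lambda n)$ initial evaluations.*

*Proof.* Every job has at most $d$ input slots, and $d\le\Delta\kappa\pi_L$. Consider a job of level $\ell<L$. Its snapshot follows that of its parent by at most $3\pi_{\ell+1}$ changes. Each of its input slots was either created in between or deferred by the parent. So it has at most $r_{\ell+1}(1+3/\delta^2)=O(\Delta\kappa\pi_\ell/\delta^2)$ input slots.

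Each level runs one job at a time and spreads it over $\pi_\ell$ changes. By Lemma 4, it makes $O(b\Delta\kappa\delta^{-9})$ evaluations per change. At most two jobs per level are initial. This proves both bounds on the evaluations.

For the ratio, fix $t$ and condition on the menus. Let $O$ be given by Lemma 2, and let $\Gamma=f(OPT_t)$. Consider the jobs of the epochs containing $t$. For $0\le\ell\le L$, let $O_\ell$ consist of the pairs of $O$ whose slots are not used by $S_{>\ell}$, and define
$$\Phi_\ell=f(S_{>\ell})+\alpha_\ell\,f(O_\ell\mid S_{>\ell}).$$
Then $\Phi_L=\alpha_Lf(O)$ and $\Phi_0=f(S_L\cup\dots\cup S_1)$.

Condition also on $S_{>\ell}$, and apply Lemma 4 to the job of level $\ell$, with $\varphi_\ell=f(\cdot\mid S_{>\ell})$ and the assignment $O_\ell$. Take for $W_\ell$ its input slots that are dead at time $t$. This set has size at most $r_\ell$ and does not depend on the job's random choices. The bound $\Gamma$ is valid because assignments to live slots are feasible. Inequality (4) gives
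$$\mathbb E\Phi_{\ell-1}\ge\mathbb E\Phi_\ell-(K+7)\delta\Gamma .$$

By submodularity, $f(X_t)\ge\sum_\ell\varphi_\ell(S_\ell-W_\ell)$, whereas $\Phi_0=\sum_\ell\varphi_\ell(S_\ell)$. With (3), we get $\mathbb Ef(X_t)\ge\alpha_Lf(O)-L(K+18)\delta\Gamma$. Averaging over the menus loses at most another $2\delta\Gamma$, and the choice of $\delta$ completes the proof. ∎

Taking $L=\lceil\log_2n\rceil$ and $\epsilon=1/(10L)$, Lemma 1 shows that the guarantee of a restarted GREEDY is cheap to maintain.

**Corollary 1.** *On $(b,d,\Delta)$-instances, ratio $1/2$ can be achieved with budget $b\Delta\cdot\mathrm{polylog}(n)$.*

## 4 Lower Bounds

We now show that the ratio $\alpha_L$ cannot be improved by a constant until the budget nearly suffices to run LAYERS with $L-1$ levels.

**Theorem 2.** *Fix $L\ge2$, $\epsilon\in(0,1/2)$ and $C\ge1$. There are constants $b_0,n_0$ such that the following holds whenever $b\ge b_0$, $n\ge n_0$ and $d\ge\Delta\log^3n$. No algorithm with at most $n^C$ initial evaluations and budget*
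$$\tau\le\frac{b\Delta\,(d/\Delta)^{1/(L-1)}}{\log^8n}$$
*has ratio $\alpha_L+\epsilon$ on $(b,d,\Delta)$-instances, even if thresholds never decrease.*

The instance raises thresholds in $L$ phases of decreasing length. Each phase has a planted best choice. This choice is invisible until the next phase begins, and by then too few evaluations remain to find it.

Hiding a planted set from typical queries follows the symmetry gap method (Vondrák 2013). The quadratic piece of the profile below appears in Huang et al. (2022) and Fu, Zhang, and Tao (2026). Hajiaghayi et al. (2026) use nested planted scenarios for dynamic submodular matching. Here the scenarios must also stay hidden from an algorithm that can query all elements from the start. Auxiliary symbols in this section are independent of those in Section 3.

### The instance

Define the constants
$$\eta=\frac\epsilon{6L},\qquad\beta=\lceil24/\eta^2\rceil,\qquad c=\beta^L,\qquad b_0=\beta c^2,$$
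and the sizes
$$h=\lfloor b/c\rfloor,\qquad H=\lceil\log^2n\rceil,\qquad\kappa=\Big\lfloor\Big(\frac d{2Lc\Delta H}\Big)^{1/(L-1)}\Big\rfloor,\qquad m_\ell=\Delta H\kappa^{\ell-1}.$$
We have $h\ge\beta c$, and $\kappa\ge1$ for large $n$.

The ground set is the disjoint union of pools $E_1,\dots,E_L$. Pool $E_\ell$ has $\beta^{L-\ell}m_\ell$ parts, and each part consists of $h$ *groups* of $c$ elements. An element of $E_\ell$ has weight $1/(cm_\ell)$. Let $w(X)$ be the total weight of $X$. Let $\hat w(X)$ be its weight when at most $\beta c$ elements are counted in each part. Both functions are monotone submodular.

Start with $N_L=V$ and make the following independent random choices for $\ell=L,\dots,1$.

- Let $A_\ell=N_\ell\cap E_\ell$. It consists of $m_\ell$ parts.
- In each part of $A_\ell$, *plant* one uniformly random group. Let $O_\ell$ be the union of the planted groups.
- For $j=1,\dots,H$, mark each group of $A_\ell$ independently with probability $1/\beta$. Let $G_\ell^j$ be the union of $O_\ell$ and the groups marked for $j$.
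- For each $i<\ell$, split the parts of $N_\ell\cap E_i$ into consecutive batches of $\beta$ parts, and select one uniformly from each batch. Let $N_{\ell-1}$ be the union of the selected parts. In particular, $N_0=\emptyset$.

Write $Y_\ell=N_\ell\setminus(A_\ell\cup N_{\ell-1})$.

All thresholds start at $1$. The phases occur in the order $\ell=L,\dots,1$. Phase $\ell$ raises the thresholds of the parts of $A_\ell$ to $c$, in index order and by $\Delta$ units per change. The thresholds sum to at most $2Lcm_L\le d$, and each part has at most $b$ elements, as Definition 1 requires.

To define the objective, put $T=T_\ell$ and $\lambda=1/(1+T+T^2/2)$, and let
$$p_\ell(s)=\begin{cases}\lambda(1+T-s),&s\le T,\\ \lambda e^{T-s},&s>T,\end{cases}\qquad u_\ell(s)=\frac\lambda2\max\{T-s,0\}^2,\qquad q_\ell=p_\ell+u_\ell .$$
On $[0,\infty)$, these functions are non-negative, non-increasing, convex and continuously differentiable. They satisfy $q_\ell(0)=1$ and $q_\ell'=-p_\ell$. Moreover,
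$$p_\ell(1)+u_\ell(1)(1-\alpha_{\ell-1})=1-\alpha_\ell.\tag{5}$$
For $\ell=1$, both sides of (5) equal $1/e$. For $\ell\ge2$, by (1), the left side is
$$\frac{2T(2T+3)+(T-1)(T^2-2)}{(T^2+2T+2)(2T+3)}=\frac{T+1}{2T+3}.$$

For $s\ge0$ and $o\in[0,1]$, put $\tilde s=s+\min\{o,\eta\}$ and $\tilde o=\max\{o-\eta,0\}$, and define
$$P_\ell(s,o)=(1-o)\,p_\ell(s+\eta),\qquad Q_\ell(s,o)=(1-\tilde o)\,p_\ell(\tilde s)+u_\ell(\tilde s).$$
The property that hides the planted groups is
$$Q_\ell(s,o)=q_\ell(s+o)\quad\text{for }o\le\eta.\tag{6}$$

For each $j$, we evaluate $P_\ell$ and $Q_\ell$ at
$$o^j_\ell(X)=\frac1{cm_\ell}\sum_{\text{parts }B\subseteq A_\ell}\min\Big\{c,\ |X\cap B\cap G^j_\ell|+\frac{|(X\cap B)\setminus G^j_\ell|}\beta\Big\},$$
$$s^j_\ell(X)=\hat w(X\cap A_\ell)-o^j_\ell(X).$$
Starting from $\Psi^j_0=0$, let
$$\Psi^j_\ell(X)=\min\Big\{1,\ \hat w(X\cap Y_\ell)+1-Q_\ell+\min\big\{\hat w(X\cap N_{\ell-1}),\ \eta+(Q_\ell-P_\ell)\Psi^j_{\ell-1}(X)\big\}\Big\}.\tag{7}$$
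The objective is
$$f(X)=\min\Big\{1,\ \eta\,w(X)+\frac1H\sum_{j=1}^H\Psi^j_L(X)\Big\}.$$

**Lemma 5.** *The function $f$ is monotone submodular, and $f(\emptyset)=0$.*

*Proof.* We drop the indices $j$ and $\ell$ where possible. The functions $P$ and $Q$ are continuously differentiable, with
$$-\partial_sQ=(1-\tilde o)|p'(\tilde s)|+|u'(\tilde s)|,\qquad-\partial_oQ=p(\tilde s),$$
$$-\partial_sP=(1-o)|p'(s+\eta)|,\qquad-\partial_oP=p(s+\eta).$$
Since $\tilde s\le s+\eta$ and $\tilde o\le o$, we have $0\le P\le Q\le1$, and $Q-P$ is non-increasing in both arguments. Recall that $|p'|+|u'|=p$. So for $\chi\in\{1-P,1-Q\}$, the partial derivatives are non-increasing in both arguments and satisfy $0\le\partial_s\chi\le\partial_o\chi\le1$.

The set functions $o$ and $s+o$ are monotone submodular. The function $s$ is monotone as well. Indeed, if a part holds fewer than $\beta c$ elements, a new element raises $s+o$ by its weight and $o$ by at most that much. Otherwise it changes neither.

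Let $z=(s,o)$. Take $X\subseteq X'$ and $v\notin X'$, and let $a,a'\ge0$ be the increments of $z$ when $v$ is added to $X$ and to $X'$. Then
$$\chi(z(X')+a')-\chi(z(X'))\le\chi(z(X)+a')-\chi(z(X))\le\chi(z(X)+a)-\chi(z(X)).$$
The first inequality holds because the partial derivatives are non-increasing. The second follows from $a'_o\le a_o$, $a'_s+a'_o\le a_s+a_o$ and $0\le\partial_s\chi\le\partial_o\chi$. Hence $1-P$ and $1-Q$ are monotone submodular set functions. Their marginal gains are at most those of $\hat w(\cdot\cap A_\ell)$.

We now prove by induction that $\Psi_\ell$ is monotone submodular, vanishes on $\emptyset$, and has marginal gains at most those of $\hat w(\cdot\cap N_\ell)$. Consider
$$g_1=1-Q+\hat w(\cdot\cap N_{\ell-1}),\qquad g_2=\eta+(1-\Psi_{\ell-1})(1-Q)+\Psi_{\ell-1}(1-P).$$
The function $g_1$ is monotone submodular. For $g_2$, only two kinds of elements matter.

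- For $v\in A_\ell$, the gain is a convex combination of the gains of $1-Q$ and $1-P$. Both are non-increasing, and the weight $\Psi_{\ell-1}$ on the smaller one is non-decreasing.
- For $v\in N_{\ell-1}$, the gain is $(Q-P)\,\Psi_{\ell-1}(v\mid X)$. This is a product of non-negative non-increasing functions.

So $g_2$ is monotone submodular. In both cases its gain is at most that of $g_1$, so $g_1-g_2$ is monotone.

It follows that $g=\min\{g_1,g_2\}$ is submodular (Lovász 1983). To see this, note that $g(X)+g(X')\ge g(X\cap X')+g(X\cup X')$ is clear if the same function attains the minimum at $X$ and $X'$. Otherwise it follows from
$$g_1(X)+g_2(X')\ge(g_1-g_2)(X)+g_2(X\cap X')+g_2(X\cup X')\ge g_1(X\cap X')+g_2(X\cup X').$$
The gains of $g$ lie between $0$ and those of $g_1$, and $g(\emptyset)=0$.

Sums and truncation at $1$ preserve monotone submodularity. This completes the induction for $\Psi_\ell=\min\{1,\hat w(\cdot\cap Y_\ell)+g\}$ and gives the claim for $f$. ∎

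**Lemma 6.** *After the last change, the optimal value is $1$, and every feasible $X$ satisfies*
$$f(X)\le\alpha_L+(4L+1)\eta+\sum_{\ell=1}^L\frac1H\sum_{j=1}^Ho^j_\ell(X).$$

*Proof.* The set $O=\bigcup_\ell O_\ell$ is feasible. It has $s^j_\ell=0$, $o^j_\ell=1$ and $P_\ell=0$. Thus $\Psi^j_1(O)=1-\eta e^{-\eta}\ge1-\eta$. For $\ell\ge2$, we have $\hat w(O\cap N_{\ell-1})\ge1\ge Q_\ell$ and $\eta+Q_\ell(1-\eta)\ge Q_\ell$. By induction, (7) gives $\Psi^j_\ell(O)=1$ for $\ell\ge2$, so $f(O)=1$.

Let $X$ be feasible. It has weight at most $1$ in each $A_\ell$. Elsewhere it has weight at most $\sum_\ell\beta^{L-\ell}/c\le2/\beta\le\eta$. In particular, $w(X)\le L+1$ and $\hat w(X\cap Y_\ell)\le\eta$.

From $s+o\le1$ we get $Q_\ell\ge q_\ell(1)-o$ and $P_\ell\ge p_\ell(1)-\eta-o$. Hence (7) implies
$$1-\Psi^j_\ell\ge(1-\Psi^j_{\ell-1})Q_\ell+\Psi^j_{\ell-1}P_\ell-2\eta\ge p_\ell(1)+u_\ell(1)(1-\Psi^j_{\ell-1})-3\eta-o^j_\ell .$$
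By (5), $u_\ell(1)\le1$ and induction, $\Psi^j_L(X)\le\alpha_L+3L\eta+\sum_\ell o^j_\ell(X)$. Averaging over $j$ and adding $\eta w(X)$ proves the bound. ∎

### Finding the planted groups

We regard the sets $G^1_\ell,\dots,G^H_\ell$ as the inputs of $H$ players. Deriving query bounds from communication in this way is due to Peng and Rubinstein (2025). The next lemma is an elementary variant of the distributed detection bounds of Braverman et al. (2016).

**Lemma 7.** *Each of $H$ players holds one bit for each position in $m$ blocks of $h$ positions. Independently in each block, a uniformly random position is planted, and all players hold $1$ there. All other bits are independent and equal $1$ with probability $1/\beta$. Suppose that a deterministic broadcast protocol has at most $e^I$ transcripts, each of which names at most $c$ positions per block. Then the expected fraction of blocks whose planted position is named is at most*
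$$\frac ch+2\beta\sqrt{\frac{HI}{mh}}.$$

*Proof.* For a set $D$ of positions, let $\nu_D$ be the distribution of the transcript $\pi$ when exactly the positions in $D$ are planted. Fix $D$ and a position $g\notin D$, and let $\xi_{jg}$ be the bit of player $j$ at $g$.

The inputs leading to a given transcript form a product set. So the players' inputs remain independent given $\pi$, and Bayes' rule yields
$$\nu_{D\cup\{g\}}(\pi)=\nu_D(\pi)\prod_j\rho_j(\pi),\qquad\rho_j(\pi)=\beta\Pr\nolimits_D[\xi_{jg}=1\mid\pi].$$
By Pinsker's and Jensen's inequalities, the total variation distance satisfies
$$\mathrm{TV}(\nu_D,\nu_{D\cup\{g\}})=\mathbb E_D\Big(1-\prod_j\rho_j\Big)_+\le\sum_j\mathbb E_D|1-\rho_j|\le\beta\sum_j\sqrt{\mathrm I_D(\xi_{jg};\pi)},$$
where $\mathrm I_D$ is mutual information in nats. The bits are independent, so $\sum_{j,g}\mathrm I_D(\xi_{jg};\pi)\le I$. By the Cauchy–Schwarz inequality, the average distance over all $mh$ positions $g$ is at most $\beta\sqrt{HI/(mh)}$. Here the positions in $D$ contribute zero.

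Now draw $D$ as in the statement, and draw $g$ uniformly and independently. Let $g'$ be the member of $D$ in the block of $g$, and obtain $D'$ from $D$ by replacing $g'$ with $g$. The pair $(D',g')$ has the same distribution as $(D,g)$, and $D\cup\{g\}=D'\cup\{g'\}$. Therefore
$$\mathbb E\,\mathrm{TV}(\nu_D,\nu_{D'})\le2\beta\sqrt{HI/(mh)}.$$
Under $\nu_D$, the position $g$ is named with probability at most $c/h$. Under $\nu_{D'}$, it is the planted position of a uniformly random block. This proves the claim. ∎

**Proof of Theorem 2.** Fix the random bits of the algorithm, and let $X^*$ be its last output on the random instance. Fix a level $\ell$. We show that $X^*$ contains little of $O_\ell$.

*Until the end of phase $\ell$.* Let $\mathcal I$ consist of $N_L,\dots,N_\ell$ and of the sets $O_i,G^j_i$ with $i>\ell$. Define $\bar f$ like $f$, but with every $\Psi^j_\ell$ replaced by
$$\bar\Psi_\ell(X)=\min\big\{1,\ \hat w(X\cap(N_\ell\setminus A_\ell))+1-q_\ell(\hat w(X\cap A_\ell))\big\}.$$
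Then $\mathcal I$ determines $\bar f$ and all changes up to the end of phase $\ell$.

Condition on $\mathcal I$ and fix a set $X$. If $w(X)\ge1/\eta$, then $f(X)=\bar f(X)=1$. Assume that $w(X)<1/\eta$. By (6) and (7), we have $f(X)=\bar f(X)$ provided that
$$\hat w(X\cap N_{\ell-1})\le\eta\qquad\text{and}\qquad o^j_\ell(X)\le\eta\ \text{ for all }j.$$
We use the Chernoff bound in the following form. A sum of independent terms in $[0,a]$ whose mean is at most $y/6$ exceeds $y$ with probability at most $2^{-y/a}$.

- The quantity $\hat w(X\cap N_{\ell-1})$ is a sum over batches of independent terms in $[0,\beta/m_1]$. Its mean is at most $w(X)/\beta\le\eta/24$.
- We have $o^j_\ell(X)\le\eta/24+w(X\cap G^j_\ell)$. The last term is at most the weight of $X$ in planted groups plus its weight in groups marked for $j$. This is a sum of independent terms in $[0,1/m_\ell]$, with mean at most $w(X)(1/h+1/\beta)\le\eta/12$.

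Since $m_1\ge\log^2n$, it follows that $\Pr[f(X)\ne\bar f(X)\mid\mathcal I]\le e^{-\Omega(\log^2n)}$.

Consider the *hybrid run*, in which queries are answered by $\bar f$ until the end of phase $\ell$ and by $f$ afterwards. The limits on evaluations are enforced, and an infeasible output is replaced by $\emptyset$. The queries answered by $\bar f$ are determined by $\mathcal I$, and there are at most $n^C+\tau d\le n^C+n^2$ of them. By a union bound, the hybrid run and the real run coincide with probability $1-o(1)$.

*After phase $\ell$.* Fix all random choices except $O_\ell$ and $G^1_\ell,\dots,G^H_\ell$. This fixes the entire change sequence and the first part of the hybrid run. There are $O(m_\ell/(\kappa\Delta))$ remaining changes, and none if $\ell=1$. Since $\kappa=\Omega((d/\Delta)^{1/(L-1)}/\log^2n)$, the number of remaining queries is $O(bm_\ell/\log^6n)$.

Give $G^j_\ell$ to player $j$. The value $f(X)$ is determined once every player has announced $|X\cap G^j_\ell|$, which takes at most $n+1$ values. So the rest of the hybrid run is a protocol as in Lemma 7, with the parts of $A_\ell$ as blocks and their groups as positions. Its parameter satisfies
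$$HI=O\big(H^2\log n\cdot bm_\ell/\log^6n\big)=O(hm_\ell/\log n).$$
Name the groups that the last output meets. By feasibility, there are at most $c$ of them in each part. Every group has weight $1/m_\ell$, and $w(O_\ell)=1$. Applying Lemma 7 and returning to the real run, we obtain
$$\mathbb E\,w(X^*\cap O_\ell)\le c/h+o(1)\le1/\beta+o(1).$$

*The value of the output.* By the Chernoff bound and a union bound, with probability at least $1-ne^{-H/(3\beta)}=1-o(1)$, no unplanted group of $A_\ell$ lies in more than $2H/\beta$ of the sets $G^j_\ell$. In that event, since $w(X^*\cap A_\ell)\le1$,
$$\frac1H\sum_jo^j_\ell(X^*)\le\frac3\beta+w(X^*\cap O_\ell).$$
The left side never exceeds $1$. Its expectation is therefore at most $4/\beta+o(1)$, which is below $\eta$ for large $n$.

This holds for every $\ell$, so Lemma 6 gives $\mathbb Ef(X^*)\le\alpha_L+(5L+1)\eta<\alpha_L+\epsilon$. All estimates are uniform in the random bits of the algorithm. Hence on some fixed instance, whose final optimum is $1$, the algorithm has expected value below $\alpha_L+\epsilon$. ∎

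Applying Theorem 1 with $L$ levels and Theorem 2 with $L+1$ levels gives our main result.

**Theorem 3.** *Fix $L\ge1$, $C\ge2$ and $\alpha\in(\alpha_{L+1},\alpha_L)$. Suppose that $b$ and $n=bd$ exceed suitable constants and that $d\ge\Delta\log^3n$. Among algorithms with at most $n^C$ initial evaluations, the least budget with which ratio $\alpha$ can be achieved on $(b,d,\Delta)$-instances is*
$$\tilde\Theta\big(b\Delta\,(d/\Delta)^{1/L}\big).$$

For example, take unit changes, a sufficiently large constant $b$, and a budget of $n^\gamma$ with fixed $\gamma\in(1/2,1)$. The best ratio is then $\alpha_2\approx0.560$, up to an error that vanishes as $b$ and $n$ grow. Raising the budget from $n^{0.51}$ to $n^{0.99}$ gains nothing. This is in sharp contrast to a single cardinality constraint, where one stored greedy chain gives ratio $1-1/e$ for every threshold without further evaluations.

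## 5 Conclusions

We have determined the cost of adapting to dynamic partition matroid thresholds for monotone submodular objectives. In the parameter range of Theorem 3, the bounds match up to polylogarithmic factors for every fixed ratio in $(1/2,1-1/e)$ other than the values $\alpha_L$. The greedy guarantee can be maintained far more cheaply than by restarting. For a fixed ratio above $\alpha_2$, no population built with polynomially many evaluations saves more than a polylogarithmic factor in the worst case.

Our lower bound uses the hard limit on evaluations per change, and our upper bound uses that the changes do not depend on the algorithm's outputs. The corresponding trade-offs for amortized budgets, for adaptive changes, and for non-monotone objectives such as max cut are not settled here.

## References

Banihashem, K.; Biabani, L.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2023. Dynamic Constrained Submodular Optimization with Polylogarithmic Update Time. In *ICML*.

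Banihashem, K.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2026. From Linear to Polylogarithmic: Dynamic Submodular Maximization over Matroids. arXiv:2610.35131.

Braverman, M.; Garg, A.; Ma, T.; Nguyen, H. L.; and Woodruff, D. P. 2016. Communication Lower Bounds for Statistical Estimation Problems via a Distributed Data Processing Inequality. In *STOC*.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM Journal on Computing* 40(6).

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, X.; and Peng, B. 2022. On the Complexity of Dynamic Submodular Maximization. In *STOC*.

Do, A. V.; and Neumann, F. 2021. Pareto Optimization for Subset Selection with Dynamic Partition Matroid Constraints. In *AAAI*. arXiv:2012.08738.

Dütting, P.; Fusco, F.; Lattanzi, S.; Norouzi-Fard, A.; Svensson, O.; and Zadimoghaddam, M. 2025. The Cost of Consistency: Submodular Maximization with Constant Recourse. In *STOC*.

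Feng, Y.; and Niazadeh, R. 2022. Batching and Optimal Multi-stage Bipartite Allocations. arXiv:2211.16581.

Filmus, Y.; and Ward, J. 2014. Monotone Submodular Maximization over a Matroid via Non-Oblivious Local Search. *SIAM Journal on Computing* 43(2).

Fisher, M. L.; Nemhauser, G. L.; and Wolsey, L. A. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions II. *Mathematical Programming Study* 8.

Fu, S.; Zhang, Q.; and Tao, D. 2026. A Sharp Barrier of Consistent Submodular Maximization: Any Improvement over $2-\sqrt2$ Entails Exponential Queries or Linear Recourse. arXiv:2609.09986.

Hajiaghayi, M.; Mittal, D.; Monemizadeh, M.; and Yang, X. 2026. The Complexity of Submodular Matching in Streams and Dynamic Graphs. arXiv:2612.27898.

Huang, C.-C.; Kakimura, N.; Mauras, S.; and Yoshida, Y. 2022. Approximability of Monotone Submodular Function Maximization under Cardinality and Matroid Constraints in the Streaming Model. *SIAM Journal on Discrete Mathematics* 36(1).

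Kapralov, M.; Post, I.; and Vondrák, J. 2013. Online Submodular Welfare Maximization: Greedy Is Optimal. In *SODA*.

Lattanzi, S.; Mitrović, S.; Norouzi-Fard, A.; Tarnawski, J.; and Zadimoghaddam, M. 2020. Fully Dynamic Algorithm for Constrained Submodular Optimization. In *NeurIPS*.

Lovász, L. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*. Springer.

Nemhauser, G. L.; and Wolsey, L. A. 1978. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Mathematics of Operations Research* 3(3).

Peng, B.; and Rubinstein, A. 2025. A Near Linear Query Lower Bound for Submodular Maximization. In *ICML*.

Roostapour, V.; Neumann, A.; Neumann, F.; and Friedrich, T. 2019. Pareto Optimization for Subset Selection with Dynamic Cost Constraints. In *AAAI*.

Vondrák, J. 2013. Symmetry and Approximability of Submodular Maximization Problems. *SIAM Journal on Computing* 42(1).

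Zhang, Q.; Deng, Z.; Chen, Z.; Hu, H.; and Yang, Y. 2022. Stochastic Continuous Submodular Maximization: Boosting via Non-oblivious Function. In *ICML*.
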